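# Canonical first-order approximations and the chain rule without convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract** First-order approximations obey sum and chain rules that involve no convex hull, but a map has many of them. We ask whether one can be singled out for each map so that these rules hold as inclusions. For Lipschitz maps between Euclidean spaces the answer is no. No assignment of sets of matrices that gives $\{L\}$ to each linear map $L$ satisfies both rules. This remains true for positively homogeneous maps, even if the chain rule is required only for linear inner maps and for piecewise linear outer maps. No compactness, convexity or semicontinuity is assumed. On the Lipschitz maps with a finite approximation, the same axioms have exactly one solution. On the lexicographically smooth maps, Nesterov's lexicographic derivative is their least solution.

**Keywords** First-order approximations · Generalized Jacobians · Chain rule · Lexicographic derivatives · Piecewise linear maps · Quotient rule

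**Mathematics Subject Classification** 49J52 · 26B05 · 90C32

## 1 Introduction

Approximations were introduced by Jourani and Thibault (1993) and have since served as generalized derivatives in optimality conditions, see, e.g., Allali and Amahroq (1997) and Khanh and Tuan (2008). To treat multiobjective fractional programs, Khanh and Tung (2015, Sect. 3) gave them a calculus. If $A_f$ and $A_g$ are bounded approximations of $f$ and $g$, then $A_f+A_g$ and $A_g\circ A_f$ are approximations of $f+g$ and $g\circ f$. No convex hull is taken. However, $A_f$ is not determined by $f$, and the set produced by these rules depends on the formula used to write the map. Can one choose a single set $Df$ for each map so that
$$D(f+g)\subseteq Df+Dg,\qquad D(g\circ f)\subseteq Dg\circ Df\ ?$$

The known theories achieve parts of this. The Jacobian of Clarke (1983) is defined for all Lipschitz maps, but its chain rule contains a convex hull (Imbert 2002). Warga's derivate containers and the other theories discussed by Sussmann (2002) need no convex hull, but attach many sets to one map. Lexicographic derivatives (Nesterov 2005; Khan and Barton 2015) and conservative Jacobians (Bolte and Pauwels 2021) are available only on special classes of maps.

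We know of two related negative results. Bolte and Pauwels (2020, Theorem 1) showed that no nontrivial operator contains all outputs of automatic differentiation. This concerns inclusions opposite to those above. Kolář and Maleva (2025, Remark 5.29) ruled out a choice, compatible with composition, of their complete derivative domain assignments. These prescribe where derivatives are to be taken, whereas our sets $Df$ are not assumed to have any relation to difference quotients.

In this paper we prove that no choice of $Df$ exists for all Lipschitz maps, whether or not the sets are required to be approximations. The only normalization is $DL=\{L\}$ for linear $L$. Thus the convex hull in Clarke's chain rule cannot be removed by redefining the Jacobian. The same method identifies the canonical choice on two smaller classes. In particular, it gives an axiomatic characterization of the lexicographic derivative. Minimality theorems of this type are classical for subdifferentials (Ioffe 1984), where they rest on upper semicontinuity and on the behavior at minimizers. Our axioms mention neither.

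Section 2 contains the axioms and the notions used later. In Sect. 3 we derive properties shared by all solutions of the axioms. Nonexistence is proved in Sect. 4. Section 5 treats maps with a finite approximation, lexicographically smooth maps and path differentiable maps.

## 2 Preliminaries

Base points are moved to the origin. A *germ* is a map $f:\mathbb R^n\to\mathbb R^m$, with arbitrary $n,m\ge1$, that is defined and Lipschitz near $0$ and satisfies $f(0)=0$. Maps that agree near $0$ are identified. We write $t_+:=\max\{t,0\}$, and "homogeneous" means positively homogeneous of degree one. Sums and compositions of sets of linear maps are taken elementwise. Recall that if a germ $f$ is directionally differentiable at $0$, then $f(x)-f'(0;x)=o(\|x\|)$.

**Definition 2.1** (Jourani and Thibault 1993) A set $A\subseteq L(\mathbb R^n,\mathbb R^m)$ is a *first-order approximation* (shortly, an approximation) of a germ $f$ if $\operatorname{dist}(f(x),Ax)=o(\|x\|)$.

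A map $f$ is a *selection* of $f_1,\dots,f_k$ if $f(x)\in\{f_1(x),\dots,f_k(x)\}$ for every $x$. A continuous selection of finitely many linear maps is called *piecewise linear*. Its *pieces* are the linear maps that agree with it on a nonempty open set, and they form a finite set $P(f)$. A piecewise linear map is homogeneous, Lipschitz and a selection of its pieces, see Scholtes (2012).

**Definition 2.2**

(i) A class $\mathcal F$ of germs is *admissible* if it contains all piecewise linear maps and is closed under composition and under forming pairs $(f,g)$.

(ii) A *calculus* on an admissible class $\mathcal F$ assigns to each $f:\mathbb R^n\to\mathbb R^m$ in $\mathcal F$ a set $Df\subseteq L(\mathbb R^n,\mathbb R^m)$ such that

- (C1) $DL=\{L\}$ for every linear $L$;
- (C2) $D(f+g)\subseteq Df+Dg$;
- (C3) $D(g\circ f)\subseteq Dg\circ Df$ whenever $f$ is linear or $g$ is piecewise linear.

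(iii) The calculus is *full* if the inclusion in (C3) holds for all composable $f,g\in\mathcal F$.

By (C1) and (C3), $D(f\circ L)=Df\circ L$ for invertible linear $L$. Hence we may change coordinates freely, and $D(f|_W)$ is well defined for every nonzero subspace $W$.

**Definition 2.3** (Nesterov 2005) A germ $f$ is *lexicographically smooth*, written $f\in\mathcal L$, if the iterated directional derivatives
$$f^{(0)}:=f'(0;\cdot),\qquad f^{(j)}:=(f^{(j-1)})'(u_j;\cdot)$$
exist for every finite sequence $u_1,u_2,\dots$ in $\mathbb R^n$. A map is lexicographically smooth *at $x$* if $f(x+\cdot)-f(x)\in\mathcal L$.

Put $V_j:=\operatorname{span}\{u_1,\dots,u_j\}$ and $V_0:=\{0\}$. We use the following facts (Nesterov 2005; Khan and Barton 2015).

- (L1) $\mathcal L$ is admissible. It contains the convex germs and the germs that are Fréchet differentiable at $0$.
- (L2) Each $f^{(j)}$ is homogeneous and Lipschitz, and $f^{(j)}(x+v)=f^{(j)}(x)+f^{(j)}(v)$ for $v\in V_j$. The maps $f^{(j)}$ and $f^{(j-1)}$ agree on $V_{j-1}+\mathbb R_+u_j$, and they agree everywhere if $u_j\in V_{j-1}$.
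- (L3) $(g\circ f)^{(j)}=g^{(j)}\circ f^{(j)}$, where the derivatives of $g$ are taken along $v_j:=f^{(j-1)}(u_j)$.

If $u_1,\dots,u_n$ is a basis, then $f^{(n)}$ is linear. The set $\partial_Lf$ of these linear maps, over all bases, is the *lexicographic derivative* of $f$. By the definition, a homogeneous Lipschitz map belongs to $\mathcal L$ if and only if it is lexicographically smooth at every nonzero point.

## 3 Properties of a calculus

In this section $D$ is a calculus on an admissible class $\mathcal F$, and all germs belong to $\mathcal F$.

**Lemma 3.1**

(i) $Df\ne\emptyset$.

(ii) $D(f,g)\subseteq Df\times Dg$.

(iii) $D(L\circ f)=L\circ Df$ *for linear* $L$.

*Proof* (i) We have $\{0\}=D(0\circ f)\subseteq\{0\}\circ Df$.

(ii) Write $(f,g)=(f,0)+(0,g)$ and apply (C1)–(C3).

(iii) The inclusion "$\subseteq$" follows from (C1) and (C3). Let $M\in Df$. Since $f$ is a projection of $(f,L\circ f)$, there is $N$ with $(M,N)\in D(f,L\circ f)$. Since $(f,L\circ f)=(I,L)\circ f$, we have $N=LM$. By (ii), $N\in D(L\circ f)$. □

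The following device lets us follow one element of $Df$ through a computation. Fix a germ $T$ on $\mathbb R^n$ and $M\in DT$. For linear $L$, put
$$\delta(L\circ T):=LM.$$
This is well defined, since $L\circ T=0$ implies $LM\in D0=\{0\}$. We call $\delta$ a *differential*. It is linear, it acts componentwise, and $\delta f\in Df$ whenever $\delta f$ is defined.

For any further germ $g$ on $\mathbb R^n$, Lemma 3.1(iii) gives $N$ with $(M,N)\in D(T,g)$. The resulting differential extends $\delta$ to $g$. Each argument below involves finitely many germs, so we make such extensions without comment. Every differential satisfies
$$\delta(\psi\circ f)\in D\psi\circ\delta f\quad\text{for piecewise linear }\psi,\tag{1}$$
$$\delta(f\circ L)=0\ \text{ on }\ker L\quad\text{for linear }L.\tag{2}$$
For (1), apply (C3) to $(f,\psi\circ f)=(I,\psi)\circ f$ and use $D(I,\psi)\subseteq\{I\}\times D\psi$. Formula (2) is immediate from (C3).

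**Lemma 3.2** *Let $T$ be a germ on $\mathbb R^n$, let $W_1\subseteq\dots\subseteq W_k$ be nonzero subspaces, and let $M_1\in D(T|_{W_1})$. There is a differential $\delta$ on $\mathbb R^n$ with $(\delta T)|_{W_1}=M_1$ such that*
$$(\delta g)|_{W_j}\in D(g|_{W_j})$$
*for every $j$ and every component $g$ of $T$.*

*Proof* Put $W_{k+1}:=\mathbb R^n$. By (C3) for the inclusion $W_j\to W_{j+1}$, each element of $D(T|_{W_j})$ extends to an element of $D(T|_{W_{j+1}})$. Extend $M_1$ step by step and use Lemma 3.1(iii). □

We say that such a differential is *adapted* to $T$ and to the chain $(W_j)$.

**Proposition 3.1** $D|\cdot|=\{-1,1\}$. *Consequently, for scalar germs $f,g$ and every differential $\delta$,*
$$\delta|f|\in\{\delta f,-\delta f\},\qquad \delta\min\{f,g\}\in\{\delta f,\delta g\}.\tag{3}$$

*Proof* Let $p(t):=t_+$ and $q(t):=(-t)_+=p(t)-t$. Suppose that $\theta\in Dp$ and $\theta\notin\{0,1\}$. A differential with $\delta p=\theta$ shows that $(\theta,\theta-1)\in D(p,q)$. On $\mathbb R^2$ put
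$$u:=(x-|y|)_+,\qquad v:=(-x-|y|)_+.$$
The restriction of $(u,v)$ to the $x$-axis is $(p,q)$. By Lemma 3.2, there is a differential $\delta$ on $\mathbb R^2$ with $\delta u\neq0$ and $\delta v\ne0$.

If $f,g\ge0$ and $fg=0$, then $f=p\circ(f-g)$ and $g=q\circ(f-g)$. By (1), $\delta f$ and $\delta g$ are then multiples of $\delta(f-g)$, so they are linearly dependent.

Let $\ell$ be either of the forms $x$ and $x+y$. We have
$$uv=0,\qquad \ell_+\,v=0,\qquad(-\ell)_+\,u=0.$$
Hence $\delta v$, $\delta(\ell_+)$ and $\delta((-\ell)_+)$ all lie on the line $\mathbb R\,\delta u$. So does $\ell=\delta\ell=\delta(\ell_+)-\delta((-\ell)_+)$. This is impossible, because $x$ and $x+y$ are independent.

Thus $Dp\subseteq\{0,1\}$. As $|t|=2p(t)-t$, we get $D|\cdot|\subseteq\{-1,1\}$. This set is nonempty, and it is symmetric because $|-t|=|t|$. So equality holds. Finally, (3) follows from (1) and $2\min\{f,g\}=f+g-|f-g|$. □

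**Proposition 3.2** *Let $\delta$ be a differential.*

(i) *If at every point near $0$ at least one of the germs $f_1,\dots,f_k$ vanishes, then $\delta f_i=0$ for some $i$.*

(ii) *If $f$ is a selection of $f_1,\dots,f_k$, then $\delta f=\delta f_i$ for some $i$.*

*Proof* (i) Otherwise, choose a component $g_i$ of each $f_i$ with $\delta g_i\ne0$. By (3), $\delta\min_i|g_i|\ne0$. But $\min_i|g_i|$ is the zero germ.

(ii) Apply (i) to the germs $f-f_i$. □

**Proposition 3.3** *If $f$ is piecewise linear, then $Df=P(f)$.*

*Proof* Proposition 3.2(ii) gives $Df\subseteq P(f)$. Let $L\in P(f)$. Then $f=L$ on an open cone, and we choose coordinates so that this cone contains $e_1$. For large $K$, the cone contains every point where
$$b(x):=\Big(x_1-K\sum_{i>1}|x_i|\Big)_+$$
is positive. The restriction of $b$ to $\mathbb Re_1$ is $p$, and $1\in Dp$ by Proposition 3.1. Lemma 3.2 gives a differential with $\delta b\ne0$. At each point $b$ or $f-L$ vanishes, so $\delta f=L$ by Proposition 3.2(i). □

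The last property says that a differential detects exact slopes at any scale $a$ with $\delta a\neq0$.

**Proposition 3.4** *Let $e\in\mathbb R^n$, and let $a\ge0$ and $G_1,\dots,G_k$ be scalar germs on $\mathbb R^n$. Suppose that, whenever $x$ is near $0$ and $|\tau|<a(x)$, there is $i$ with*
$$G_i(x+\tau e)=G_i(x)+\tau.$$
*If $\delta a\ne0$, then $(\delta G_i)e=1$ for some $i$.*

*Proof* Write $G:=(G_1,\dots,G_k)$. On $\mathbb R^n\times\mathbb R$ put
$$\pi(x,\tau):=x,\qquad\pi_e(x,\tau):=x+\tau e,\qquad\tilde a(x,\tau):=(a(x)-|\tau|)_+.$$
The restriction of $(G\circ\pi,\tilde a)$ to $\{\tau=0\}$ is $(G,a)$. By Lemma 3.2, there is a differential $\tilde\delta$ such that $\tilde\delta(G\circ\pi,\tilde a)$ extends $\delta(G,a)$. In particular, $\tilde\delta\tilde a\neq0$.

At each point near $0$, either $\tilde a$ or one of the germs
$$H_i:=G_i\circ\pi_e-G_i\circ\pi-\tau$$
vanishes. By Proposition 3.2(i), $\tilde\delta H_i=0$ for some $i$. Evaluate this form at $(e,-1)$. Since $(e,-1)\in\ker\pi_e$ and $(0,1)\in\ker\pi$, formula (2) gives $0=0-(\delta G_i)e+1$. □

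## 4 Nonexistence for Lipschitz maps

We construct six functions that vanish for $t=0$, although at height $t>0$ one of them always has slope one on an interval of length comparable to $t$. The layout is that of a Whitney decomposition of a half-plane.

**Lemma 4.1** *There is a homogeneous Lipschitz map $\Gamma=(\Gamma_1,\dots,\Gamma_6)$ on $Q:=\{(r,s,t)\in\mathbb R^3\mid r\ge0,\ t\ge0\}$ with the following properties.*

(a) $0\le\Gamma_i(r,s,t)\le\min\{t,(2r-|s|-t)_+\}$.

(b) *Near each point with $r>0$ and $t>0$, $\Gamma$ agrees with a piecewise linear map.*

(c) *If $|\tau|<\min\{t/36,(r-|s|-t)_+\}$, then $\Gamma_i(r,s+\tau,t)=\Gamma_i(r,s,t)+\tau$ for some $i$.*

*Proof* For $j\in\mathbb Z$ and $k\in\{0,1,2\}$, let
$$\omega_j(t):=\big(\min\{t-2^{j-1},\,2^{j+1}-t\}\big)_+,\qquad z_{j,k}(s):=\operatorname{dist}\big(s,\,2^{j-1}(\mathbb Z+k/3)\big).$$
For the six indices $i=(\varepsilon,k)\in\{0,1\}\times\{0,1,2\}$ and for $t\ge0$, put
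$$\gamma_i(s,t):=\sup_{j\equiv\varepsilon\ (\mathrm{mod}\ 2)}\min\{\omega_j(t),z_{j,k}(s)\}.$$
Each $\gamma_i$ is 1-Lipschitz and satisfies $0\le\gamma_i\le t$. For a given $t$, at most one $j$ of each parity has $\omega_j(t)>0$. Locally on $\{t>0\}$, $\gamma_i$ is built from finitely many affine functions by maxima and minima.

Fix $s$ and $t>0$. Choose $j$ with $\frac34 2^j\le t<\frac32 2^j$, let $\varepsilon$ be its parity, and put $\lambda:=2^{j-1}$. Then $\omega_j(t)\ge\lambda/2\ge z_{j,k}$, so $\gamma_{(\varepsilon,k)}(\cdot,t)=z_{j,k}$ for every $k$.

The function $z_{j,k}$ has slope one on the intervals of length $\lambda/2$ with midpoints $\lambda(l+k/3+1/4)$, $l\in\mathbb Z$. As $k$ and $l$ vary, these midpoints form a progression with step $\lambda/3$. One of them is within $\lambda/6$ of $s$, and its interval contains $[s-\lambda/12,s+\lambda/12]$. Since $\lambda/12>t/36$, there is $i$ with
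$$\gamma_i(s+\tau,t)=\gamma_i(s,t)+\tau\quad\text{for }|\tau|\le t/36.\tag{4}$$

Now define $\Gamma_i(0,s,t):=0$ and
$$\Gamma_i(r,s,t):=\min\big\{r\gamma_i(s/r,t/r),\ (2r-|s|-t)_+\big\}\quad\text{for }r>0.$$
Homogeneity, (a) and (b) follow from the properties of $\gamma_i$. The function $\Gamma_i$ is continuous on the convex set $Q$, locally Lipschitz for $r>0$, and zero for $|s|+t\ge2r$. On $\{|s|+t<2r\}$, the partial derivatives of $r\gamma_i(s/r,t/r)$ are bounded by $4$ almost everywhere. Hence $\Gamma_i$ is Lipschitz.

In (c), both $|s|+t$ and $|s+\tau|+t$ are less than $r$. At both points the minimum defining $\Gamma_i$ is therefore its first term, and (c) follows from (4). □

**Lemma 4.2** *Let $D$ be a calculus on an admissible class $\mathcal F$. Let $s$ be one of the coordinates of $\mathbb R^n$, with basis vector $e$, and let $r,t\in\mathcal F$ be nonnegative germs that do not depend on $s$. Put*
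$$G:=\Gamma(r,s,t),\qquad c:=(r-|s|-t)_+,$$
*and assume that $G\in\mathcal F$. If a differential satisfies $\delta c\ne0$ and $(\delta G)e=0$, then $\delta t=0$.*

*Proof* Suppose that $\delta t\neq0$, and let $a:=\min\{t/36,c\}$. By (3), $\delta a\ne0$. Lemma 4.1(c) and Proposition 3.4 give $(\delta G_i)e=1$ for some $i$, a contradiction. □

**Theorem 4.1** (Nonexistence) *There is no calculus on any admissible class that contains the map*
$$G:\mathbb R^3\to\mathbb R^6,\qquad G(x,s,y):=\Gamma(|x|,s,|y|).$$
*In particular, there is none on the homogeneous Lipschitz maps, and none on the class of all germs.*

*Proof* Suppose that $D$ is such a calculus, and put $c:=(|x|-|s|-|y|)_+$. Take a differential adapted to $(G,c)$ and to the chain
$$\{s=y=0\}\subseteq\{y=0\}.$$
On the first subspace $c=|x|$, so $\delta c\ne0$ by Proposition 3.1. On the second $G=0$, so $\delta G$ vanishes there, and in particular on the basis vector of $s$. Lemma 4.2, with $r=|x|$ and $t=|y|$, gives $\delta|y|=0$. But (3) says that $\delta|y|$ is one of the nonzero forms $\pm y$. □

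By restriction, the theorem also excludes such an assignment for calm maps, for directionally differentiable maps, and for Lipschitz maps between normed spaces. It has the following consequence for theories that attach many sets to one map.

**Corollary 4.1** *For each homogeneous Lipschitz map $f$, let $\mathcal A(f)$ be a family of nonempty sets of linear maps. Assume that $\{L\}\in\mathcal A(L)$ for linear $L$. Assume also that $A\in\mathcal A(f)$ and $B\in\mathcal A(g)$ imply $A+B\in\mathcal A(f+g)$ and $B\circ A\in\mathcal A(g\circ f)$, whenever these maps are defined. Then some $\mathcal A(f)$ has no least member.*

*Proof* Otherwise the least members would form a full calculus. □

So, however one narrows the notion of an approximation while keeping these rules, some map will have no least approximation. The next example shows that each half of (C3) can be satisfied separately.

**Example 4.1** Clarke's Jacobian $\partial f(0)$ is an approximation of every germ $f$, and it satisfies (C1) and (C2). The rule $\partial(g\circ f)(0)\subseteq\operatorname{co}(\partial g(0)\circ\partial f(0))$ of Imbert (2002) gives the inclusion in (C3) whenever one of the two maps is linear.

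For the other half, let $\partial_ef(x)$ be the set of all $M$ such that
$$\{z\mid\|z-x\|<\varepsilon,\ \|f'(z)-M\|<\varepsilon\}$$
has positive measure for every $\varepsilon>0$. By compactness, $\partial_ef(0)$ is the smallest compact set $K$ such that
$$\operatorname*{ess\,sup}_{\|z\|<\varepsilon}\operatorname{dist}(f'(z),K)\to0\quad\text{as }\varepsilon\downarrow0.\tag{5}$$
Hence $f\mapsto\partial_ef(0)$ satisfies (C1) and (C2). Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. So, for piecewise linear $g$, we have $\partial_eg(0)=P(g)$ and $(g\circ f)'(z)\in P(g)\circ f'(z)$ almost everywhere. By (5), the inclusion in (C3) holds for piecewise linear $g$.

## 5 Classes with a canonical calculus

Lemma 4.2 also determines calculi on classes that do not contain the map of Theorem 4.1. For this we substitute for $r$ or $t$ a function of smaller order.

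### 5.1 The case of a finite approximation

Let $\mathcal P$ be the class of germs that have a finite approximation. It contains the germs that are Fréchet differentiable at $0$, and every germ that is a selection of finitely many of them.

**Lemma 5.1** *A germ $f$ belongs to $\mathcal P$ if and only if $f=F+o(\|x\|)$ with $F$ piecewise linear. In this case $P(F)$ is the least finite approximation of $f$. In particular, $\mathcal P$ is admissible.*

*Proof* If $f=F+o(\|x\|)$, then $P(F)$ is a finite approximation of $f$.

Conversely, let $A$ be a finite approximation. For each $u$, the cluster set of the bounded continuous curve $f(\tau u)/\tau$, as $\tau\downarrow0$, is connected and contained in $Au$. So it is a single point $F(u)=f'(0;u)$. The map $F$ is a Lipschitz selection of $A$, and $f=F+o(\|x\|)$.

If $L\in P(F)$, the finitely many subspaces $\ker(L-M)$, $M\in A$, cover a nonempty open set. Hence $L\in A$. Finally, germs of the form $F+o(\|x\|)$ are closed under composition and pairs. □

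**Theorem 5.1** (Uniqueness)

(i) *Let $D$ be a calculus on an admissible class $\mathcal F\supseteq\mathcal P$. If $f,g\in\mathcal F$ and $f-g=o(\|x\|)$, then $Df=Dg$. In particular, $Df=\{f'(0)\}$ if $f$ is Fréchet differentiable at $0$.*

(ii) *There is exactly one calculus on $\mathcal P$. It is full, and it assigns to each germ its least finite approximation.*

*Proof* (i) Let $b\ge0$ be a scalar germ on $\mathbb R^n$ with $b=o(\|x\|)$, and suppose that $Db$ contains some $\beta\ne0$. On $\mathbb R^n\times\mathbb R\times\mathbb R$ put
$$G(x,s,y):=\Gamma(b(x),s,|y|),\qquad c(x,s,y):=(b(x)-|s|-|y|)_+.$$
The map $G$ is Lipschitz and $0\le G_i\le2b(x)$. So $G$ has Fréchet derivative zero at the origin, and $G\in\mathcal P$.

The restriction of $(G,c)$ to $\{s=y=0\}$ is $(0,b)$, and $(0,\beta)\in D(0,b)$. Starting from this element, take a differential adapted to $(G,c)$ and to the chain $\{s=y=0\}\subseteq\{y=0\}$. Then $\delta c\ne0$, and $\delta G$ vanishes on $\{y=0\}$. Lemma 4.2 gives $\delta|y|=0$, which contradicts (3).

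Thus $Db=\{0\}$. Apply this to the absolute values of the components of $f-g$. By (3), $\delta f=\delta g$ for every differential, so $Df=Dg$.

(ii) If $f=F+o(\|x\|)$ as in Lemma 5.1, then (i) and Proposition 3.3 force $Df=P(F)$. Conversely, this assignment satisfies (C1). By Proposition 3.2 of Khanh and Tung (2015), sums and compositions of bounded approximations are approximations. So $Df+Dg$ and $Dg\circ Df$ are finite approximations of $f+g$ and $g\circ f$, and they contain the least ones. □

Although the axioms prescribe $D$ only on linear maps, they therefore force an exact quotient rule. For maps that do not vanish at $0$, we write $Dw$ for $D(w-w(0))$.

**Corollary 5.1** *Let $D$ be a calculus on an admissible class $\mathcal F\supseteq\mathcal P$. Let $w=(f_1,g_1,\dots,f_m,g_m)$ have scalar components, with $w-w(0)\in\mathcal F$ and all $g_i(0)\neq0$. Then $\varphi:=(f_1/g_1,\dots,f_m/g_m)$ satisfies*
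$$D\varphi=\left\{\left(\frac{g_i(0)M_i-f_i(0)N_i}{g_i(0)^2}\right)_{i=1}^m\ \middle|\ (M_1,N_1,\dots,M_m,N_m)\in Dw\right\}.$$

*Proof* We have $\varphi-\varphi(0)=L\circ(w-w(0))+\rho$, where $L$ is the linear map appearing in the formula and $\rho=o(\|x\|)$ is Lipschitz. Apply Theorem 5.1(i) and Lemma 3.1(iii). □

### 5.2 The lexicographically smooth case

The first assertion below is a consequence of Nesterov's chain rule. The new assertion is the second.

**Theorem 5.2** (Minimality)

(i) *$\partial_L$ is a full calculus on $\mathcal L$, and $\partial_Lf$ is a bounded approximation of $f$.*

(ii) *Every calculus $D$ on $\mathcal L$ satisfies $\partial_Lf\subseteq Df$ for all $f\in\mathcal L$. In particular, $Df$ is always an approximation of $f$.*

*Proof* (i) Conditions (C1) and (C2) are clear. Fix a basis $u_1,\dots,u_n$ and put $M:=f^{(n)}$. By (L2), the directions in (L3) are $v_j=Mu_j$, so they span the range of $M$. Prolong them to a spanning sequence. By (L2), this gives $N\in\partial_Lg$ that agrees with $g^{(n)}$ on the range of $M$. Thus $(g\circ f)^{(n)}=NM$.

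A basis that starts with $x\neq0$ gives $M\in\partial_Lf$ with $Mx=f'(0;x)$. So $\partial_Lf$ is an approximation. It is bounded by a Lipschitz constant of $f$.

(ii) Let $N\in\partial_Lf$. After a change of coordinates, $N=f^{(n)}$ for the standard basis. Put $F:=f^{(0)}$. Since $\mathcal P\subseteq\mathcal L$, Theorem 5.1(i) gives $Df=DF$. Write
$$F-N=\sum_{j=1}^nR_j,\qquad R_j:=f^{(j-1)}-f^{(j)}\in\mathcal L.$$
By (L2), $R_j$ depends only on $x_j,\dots,x_n$, and $R_j(e_j)=0$ and $R_j'(e_j;\cdot)=0$. By homogeneity, $R_j$ has value zero and Fréchet derivative zero at every positive multiple of $e_j$.

Let $S(x):=(|x_1|,\dots,|x_n|)$. Then $R_n\circ S=0$. We construct one differential that annihilates all the other maps $R_j\circ S$.

*Step 1: test functions.* For $j<n$, write $y:=(x_{j+1},\dots,x_n)$ and put
$$\beta_j:=\|y\|^2/\|(x_j,y)\|,$$
with $\beta_j:=0$ when $(x_j,y)=0$. Let $\mathcal T_j$ consist of $\beta_j$ and the functions $\beta_j+|\rho\circ S|$, where $\rho$ runs over the components of $R_j$.

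Each $t\in\mathcal T_j$ is a nonnegative homogeneous function of $(x_j,y)$ and belongs to $\mathcal L$. It vanishes exactly when $y=0$. Its Fréchet derivative is zero at the points with $y=0$ and $x_j\ne0$.

Introduce a new variable $s_j$, and for $t\in\mathcal T_j$ put
$$G_t:=\Gamma(|x_j|,s_j,t),\qquad c_t:=(|x_j|-|s_j|-t)_+.$$
We claim that $G_t\in\mathcal L$. It is a homogeneous Lipschitz map of $(x_j,s_j,y)$, so it suffices to check lexicographic smoothness at each nonzero point of that space.

- If $x_j=0$, then $|s_j|+t>0=2|x_j|$. By Lemma 4.1(a), $G_t$ vanishes near the point.
- If $x_j\ne0$ and $y=0$, then $G_t$ has Fréchet derivative zero at the point, because its components lie between $0$ and $t$.
- If $x_j\ne0$ and $y\neq0$, then $|x_j|>0$ and $t>0$. Lemma 4.1(b) and (L1) apply.

This proves the claim.

*Step 2: the differential.* Order the coordinates of $\mathbb R^{2n-1}$ as
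$$x_1,\ s_1,\ x_2,\ s_2,\ \dots,\ x_{n-1},\ s_{n-1},\ x_n,$$
and regard all the maps above as germs on this space. Let $\delta$ be adapted to the finite list of all $G_t$ and $c_t$, and to the chain of initial coordinate subspaces. If $n=1$, any differential will do.

Let $t\in\mathcal T_j$. On the subspace whose last coordinate is $x_j$, we have $c_t=|x_j|$. So $\delta c_t\neq0$ by Proposition 3.3. On the subspace whose last coordinate is $s_j$, we have $t=0$ and hence $G_t=0$. So $\delta G_t$ vanishes on the basis vector of $s_j$. Lemma 4.2 gives $\delta t=0$.

Subtracting $\delta\beta_j=0$ and using (3), we get $\delta(\rho\circ S)=0$ for every component $\rho$ of every $R_j$. With $\pi(x,s):=x$, summation over $j$ yields
$$\delta(F\circ S\circ\pi)=N\,\delta(S\circ\pi).\tag{6}$$

*Step 3: removing $S$.* The pair $(S\circ\pi,F\circ S\circ\pi)$ is a selection of the pairs $(\Sigma\pi,F\circ\Sigma\pi)$, where $\Sigma$ runs over the diagonal matrices with entries $\pm1$. By Proposition 3.2(ii) and (6), there is $\Sigma$ with
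$$\delta(F\circ\Sigma\pi)=N\Sigma\pi.$$
By (C3), the left side equals $M\Sigma\pi$ for some $M\in DF$. Since $\Sigma\pi$ is surjective, $N=M\in DF=Df$. □

Unlike in Theorem 5.1, "least" cannot be replaced by "only".

**Example 5.1** Since the sets $\partial_Lf$ are bounded, $f\mapsto\operatorname{cl}\partial_Lf$ is also a full calculus on $\mathcal L$. Let $K\subseteq\mathbb R^3$ be the convex hull of the circle $\{(\cos\theta,\sin\theta,0)\}$ and the points $(1,0,\pm1)$, and let $f$ be its support function. The maps $f^{(j)}$ are the support functions of successively exposed faces. So $\partial_Lf$ contains all exposed points of $K$ and only extreme points.

Every point of the circle other than $(1,0,0)$ is exposed, whereas $(1,0,0)$ is not extreme. Thus $\partial_Lf$ is not closed, and the two calculi differ.

### 5.3 The path differentiable case

A locally Lipschitz map $g$ is *path differentiable* if, along every absolutely continuous curve $\xi$ in its domain and for almost every $\tau$,
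$$(g\circ\xi)'(\tau)=V\xi'(\tau)\quad\text{for all }V\in\partial g(\xi(\tau)).$$
Let $\mathcal V$ be the class of germs that are path differentiable near $0$. It contains the semialgebraic germs and is closed under pairs and composition (Bolte and Pauwels 2021, Sect. 3). So it is admissible.

**Proposition 5.1** *The assignment $f\mapsto\partial_ef(0)$ is a full calculus on $\mathcal V$.*

*Proof* By Example 4.1, only the chain rule remains. Apply the path differentiability of $g$ to the images under $f$ of lines parallel to the coordinate axes. By Fubini's theorem, for almost every $z$ near $0$,
$$(g\circ f)'(z)=Vf'(z)\quad\text{for all }V\in\partial g(f(z)).$$
Choose $V$ in the nonempty subset $\partial_eg(f(z))$. The map $\partial_eg$ is locally bounded and has closed graph, so $\operatorname{dist}(V,\partial_eg(0))\to0$ as $z\to0$. Now (5) gives $\partial_e(g\circ f)(0)\subseteq\partial_eg(0)\circ\partial_ef(0)$. □

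One might hope to avoid Theorem 4.1 by discarding a set of bad maps once and for all. The following result excludes this.

**Theorem 5.3** (No largest class) *Each of $\mathcal P$ and $\mathcal V$ carries a full calculus, but no admissible class containing both carries a calculus.*

*Proof* The first assertion is Theorem 5.1(ii) and Proposition 5.1. For the second, by Theorem 4.1, it suffices to write every germ $f$ as the sum of a germ in $\mathcal V$ and a germ in $\mathcal P$. Let $\eta$ be a smooth probability density supported in the unit ball, and put
$$\tilde f(x):=\int f(x+\|x\|^2z)\,\eta(z)\,dz.$$
This germ is Lipschitz, and a change of variables shows that it is smooth away from $0$. Also $f-\tilde f=O(\|x\|^2)$, so $f-\tilde f\in\mathcal P$.

Let $\xi$ be an absolutely continuous curve near $0$. Where $\xi\ne0$, the classical chain rule applies to $\tilde f\circ\xi$. Almost everywhere on $\{\xi=0\}$, both $\xi'$ and $(\tilde f\circ\xi)'$ vanish. Hence $\tilde f\in\mathcal V$. □

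## 6 Conclusion

No generalized Jacobian for all Lipschitz maps can fix linear maps and satisfy the sum and chain rules without convex hulls. The non-uniqueness of first-order approximations is therefore a necessary cost of their calculus.

Canonical choices exist on smaller classes. For Lipschitz maps with a finite approximation, the least finite approximation is the only one. For lexicographically smooth maps, the lexicographic derivative is the least one. There is no largest admissible class on which a choice is possible. We have not decided whether every full calculus on $\mathcal L$ is contained in $\operatorname{cl}\partial_L$.

## References

Allali K, Amahroq T (1997) Second order approximations and primal and dual necessary optimality conditions. Optimization 40:229–246

Bolte J, Pauwels E (2020) A mathematical model for automatic differentiation in machine learning. Adv Neural Inf Process Syst 33. arXiv:2006.02080

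Bolte J, Pauwels E (2021) Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math Program 188:19–51

Clarke FH (1983) Optimization and nonsmooth analysis. Wiley, New York

Imbert C (2002) Support functions of the Clarke generalized Jacobian and of its plenary hull. Nonlinear Anal 49:1111–1125

Ioffe AD (1984) Approximate subdifferentials and applications I: the finite dimensional theory. Trans Am Math Soc 281:389–416

Jourani A, Thibault L (1993) Approximations and metric regularity in mathematical programming in Banach spaces. Math Oper Res 18:390–400

Khan KA, Barton PI (2015) A vector forward mode of automatic differentiation for generalized derivative evaluation. Optim Methods Softw 30:1185–1212

Khanh PQ, Tuan ND (2008) First and second-order approximations as derivatives of mappings in optimality conditions for nonsmooth vector optimization. Appl Math Optim 58:147–166

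Khanh PQ, Tung LT (2015) First- and second-order optimality conditions for multiobjective fractional programming. TOP 23:419–440

Kolář J, Maleva O (2025) Chain rule for pointwise Lipschitz mappings. arXiv:2504.14385

Nesterov Y (2005) Lexicographic differentiation of nonsmooth functions. Math Program 104:669–700

Scholtes S (2012) Introduction to piecewise differentiable equations. Springer, New York

Sussmann HJ (2002) Warga derivate containers and other generalized differentials. In: Proceedings of the 41st IEEE Conference on Decision and Control, Las Vegas
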